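# Duality for DC equilibrium problems under a closedness condition: a short proof by separation

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Strodiot and Nguyen introduced a dual for generalized equilibrium problems on a locally convex space that involve a difference of proper, lower semicontinuous, convex functions (a DC function). Their main theorem gives weak duality, and strong duality when certain sums of epigraphs of conjugates are weak\*-closed. We give a short self-contained proof. The separation lemma behind the biconjugation theorem is applied once more, to the sum of epigraphs itself. Toland's theorem, infimal convolutions and formulas for the conjugate of a sum are not used. As in the original argument, strong duality requires the auxiliary DC programs to be feasible. This is automatic when the DC function is finite on the constraint set, and an example shows that it cannot be omitted.

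**Keywords** Equilibrium problems · DC functions · Conjugate duality · Closedness condition · Separation

**Mathematics Subject Classification** 49N15 · 90C26 · 90C46

## 1 Introduction

Let $X$ be a real Hausdorff locally convex space and let $K\subset X$ be nonempty, closed and convex. Write $\Gamma(X)$ for the set of proper, lower semicontinuous, convex functions $X\to\mathbb R\cup\{+\infty\}$. This note concerns the problem

$$
(GEP)\qquad \text{find } x\in K \text{ such that } f(x,y)+\Psi(y)\ge\Psi(x)\ \text{ for all } y\in K,
$$

under the following standing assumptions:

(a) $f(x,x)=0$ for $x\in K$;

(b) $f_x:=f(x,\cdot)\in\Gamma(X)$ for $x\in K$;

(c) $\Psi=g-h$ with $g,h\in\Gamma(X)$.

Any sum containing both $+\infty$ and $-\infty$ is given the value $+\infty$.

The model includes DC programs and mixed variational inequalities. Dinh, Strodiot and Nguyen [6] constructed a dual for it that extends those of Martínez-Legaz and Sosa [13] and Mosco [14]. Their main result, [6, Theorem 4.1], asserts weak duality, and strong duality under a closedness condition (CC). It comes from a duality theorem for DC programs, [6, Theorem 3.2]. Related results are in [5, 7], and characterizations of duality for more general DC programs are in [10, 11].

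The shortest earlier proof known to us, which is essentially that of [6], has three steps. One first needs the formula

$$
\operatorname{epi}(k_1+k_2)^*=\operatorname{cl}(\operatorname{epi}k_1^*+\operatorname{epi}k_2^*),
$$

usually obtained by applying the biconjugation theorem to the lower semicontinuous hull of an infimal convolution. One then iterates it and uses (CC) to get an exact formula for the conjugate of a sum, as in Burachik and Jeyakumar [3] and Boţ and Wanka [2]. Finally, one inserts that formula into the duality theorem of Toland and Singer [17, 16].

The proof below needs none of these steps, because it never conjugates a sum. A lower bound for the dual value says that certain points belong to a convex set $E$. The same bound for the primal value says that these points cannot be separated from $E$ by a nonvertical hyperplane. Condition (CC) says that $E$ is closed. For a feasible program, the two bounds are therefore equivalent by the lemma that already proves the biconjugation theorem.

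The ingredients are classical, and the contribution is only the shorter route. The tilting argument in Lemma 2.1 is taken from the standard proof of the biconjugation theorem [9, Chap. I]. Representing a convex function by its affine minorants is the Minkowski duality of Kutateladze and Rubinov [12]; see Dolgopolik [8] for its use in DC optimization. Separating a point from a closed set of dual certificates is the usual way to prove Farkas lemmas and conic duality [1, Chap. IV].

Section 2 contains the separation lemma, and Sect. 3 the duality theorem for DC programs. The main theorem and the optimality conditions follow in Sect. 4. That section also shows that two secondary statements of [6] fail as printed. Section 5 treats the dual gap function.

## 2 Preliminaries

The dual $X^*$ carries the weak\* topology. It is then a locally convex space whose dual is $X$ [15, Theorem 3.10]. The indicator $\delta_K$ equals $0$ on $K$ and $+\infty$ elsewhere. For $k\in\Gamma(X)$ we put $k^*(u^*)=\sup_{y\in X}[\langle u^*,y\rangle-k(y)]$. The effective domain, epigraph and convex subdifferential are written $\operatorname{dom}$, $\operatorname{epi}$ and $\partial$.

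The only other fact we quote is the strict separation theorem [15, Theorem 3.4(b)]: *if $C$ is a nonempty closed convex subset of a real locally convex space and $a\notin C$, then some continuous linear functional $\ell$ satisfies $\sup_C\ell<\ell(a)$.*

Let $Z$ be a real locally convex space. Call $C\subset Z\times\mathbb R$ *upward closed* if $(z,r)\in C$ and $r'\ge r$ imply $(z,r')\in C$. Put

$$
\varphi_C(w):=\sup_{(z,r)\in C}\,[\langle w,z\rangle-r],\qquad w\in Z^*.
$$

**Lemma 2.1** (Nonvertical separation) *Let $C\subset Z\times\mathbb R$ be closed, convex and upward closed. Suppose that some vertical line $\{z_0\}\times\mathbb R$ meets both $C$ and its complement. Then*

$$
(z,r)\in C\iff\langle w,z\rangle-r\le\varphi_C(w)\ \text{ for all } w\in Z^*.
$$

*Proof* The implication $\Rightarrow$ is the definition of $\varphi_C$. Let $(z,r)\notin C$, choose $r_0$ with $(z_0,r_0)\notin C$, and set $s(w,t):=\sup_{(z',r')\in C}[\langle w,z'\rangle-tr']$. Strict separation gives $(w,t)$ and $(w_0,t_0)$ in $Z^*\times\mathbb R$ with

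$$
s(w,t)<\langle w,z\rangle-tr,\qquad s(w_0,t_0)<\langle w_0,z_0\rangle-t_0r_0 .
$$

Both left sides are finite and $C$ is upward closed, so $t,t_0\ge0$. Also $t_0\ne0$, because $C$ contains a point over $z_0$. For small $\varepsilon>0$,

$$
s(w+\varepsilon w_0,\,t+\varepsilon t_0)\le s(w,t)+\varepsilon s(w_0,t_0)<\langle w+\varepsilon w_0,z\rangle-(t+\varepsilon t_0)r .
$$

Dividing by $t+\varepsilon t_0>0$ gives $w'\in Z^*$ with $\varphi_C(w')<\langle w',z\rangle-r$. □

For $k\in\Gamma(X)$, the lemma applies to $C=\operatorname{epi}k$, with $z_0\in\operatorname{dom}k$ and $\varphi_C=k^*$. It says that $k(y)\le r$ exactly when $\langle u^*,y\rangle-k^*(u^*)\le r$ for all $u^*$. This is the biconjugation theorem:

$$
k(y)=\sup_{u^*\in\operatorname{dom}k^*}[\langle u^*,y\rangle-k^*(u^*)]=\varphi_{\operatorname{epi}k^*}(y),\qquad y\in X. \tag{1}
$$

In particular, the convex, upward closed set $\operatorname{epi}k^*$ is nonempty.

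## 3 Duality for DC programs

Let $F,G,H\in\Gamma(X)$, and put

$$
\Lambda(x^*,u^*,v^*):=H^*(x^*)-F^*(u^*)-G^*(v^*)-\delta_K^*(x^*-u^*-v^*).
$$

The primal program $(Q)$ and its dual $(D)$ have the values

$$
\nu(Q):=\inf_{y\in K}[F(y)+G(y)-H(y)],\qquad
\nu(D):=\inf_{x^*\in X^*}\ \sup_{u^*,v^*\in X^*}\Lambda(x^*,u^*,v^*).
$$

We call $(Q)$ *feasible* if $\nu(Q)<+\infty$, that is, if $K\cap\operatorname{dom}F\cap\operatorname{dom}G\neq\emptyset$. Set

$$
E:=\operatorname{epi}F^*+\operatorname{epi}G^*+\operatorname{epi}\delta_K^* .
$$

For $\alpha\in\mathbb R$, consider the statement

$$
(S_\alpha)\qquad\text{for each } x^*\in X^* \text{ there are } u^*,v^*\in X^* \text{ with } \Lambda(x^*,u^*,v^*)\ge\alpha .
$$

**Theorem 3.1** (Duality for $(Q)$)

(i) *$(S_\alpha)$ implies $\nu(Q)\ge\alpha$, and $\nu(D)\le\nu(Q)$.*

(ii) *If $(Q)$ is feasible and $E$ is weak\*-closed, then $(S_\alpha)$ is equivalent to $\nu(Q)\ge\alpha$, and $\nu(D)=\nu(Q)$. Moreover, the supremum in $\nu(D)$ is attained for every $x^*$.*

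*Proof* The set $E$ is nonempty, convex and upward closed. The supremum of a linear functional over a sum of sets is the sum of the suprema, so (1) gives

$$
\varphi_E=F+G+\delta_K .
$$

Thus $\nu(Q)\ge\alpha$ means $H+\alpha\le\varphi_E$. By (1) for $H$, this is the same as

$$
\langle x^*,y\rangle-\big(H^*(x^*)-\alpha\big)\le\varphi_E(y)\quad\text{for all } y\in X,\ x^*\in\operatorname{dom}H^*. \tag{2}
$$

On the dual side, $\Lambda=+\infty$ when $x^*\notin\operatorname{dom}H^*$. When $x^*\in\operatorname{dom}H^*$, the definition of $E$ shows that some $u^*,v^*$ satisfy $\Lambda(x^*,u^*,v^*)\ge\alpha$ exactly when $(x^*,H^*(x^*)-\alpha)\in E$. Thus $(S_\alpha)$ is the same as

$$
\big(x^*,\,H^*(x^*)-\alpha\big)\in E\quad\text{for all } x^*\in\operatorname{dom}H^*. \tag{3}
$$

(i) By the definition of $\varphi_E$, (3) implies (2). Since $(S_\alpha)$ holds for every real $\alpha<\nu(D)$, we get $\nu(D)\le\nu(Q)$.

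(ii) Choose $y_0$ with $\varphi_E(y_0)<+\infty$. Every $(x^*,r)\in E$ satisfies $r\ge\langle x^*,y_0\rangle-\varphi_E(y_0)$, so $E$ contains no vertical line. Lemma 2.1, with $Z=X^*$ and $C=E$, now shows that (2) implies (3). Since $(S_\alpha)$ implies $\nu(D)\ge\alpha$, we get $\nu(D)\ge\nu(Q)$.

For attainment, fix $x^*\in\operatorname{dom}H^*$. The set of real $\alpha$ with $(x^*,H^*(x^*)-\alpha)\in E$ is closed and bounded above. Either it has a largest element, which is then the maximum of $\Lambda(x^*,\cdot,\cdot)$, or it is empty and $\Lambda(x^*,\cdot,\cdot)\equiv-\infty$. For $x^*\notin\operatorname{dom}H^*$, every pair $(u^*,v^*)$ is a maximizer. □

*Remark 3.1* The one tool used, strict separation in the form (1), is itself a special case of the theorem. Indeed, for $F=G=0$ and $K=\{y\}$ the set $E$ is a closed half-space, and $\nu(Q)=\nu(D)$ is formula (1) for $H$.

## 4 Duality and optimality for $(GEP)$

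For $x\in K$, define as in [6]

$$
L(x,x^*,u^*,v^*):=h^*(x^*)-f_x^*(u^*)-g^*(v^*)-\delta_K^*(x^*-u^*-v^*),
$$

$$
p(x):=\inf_{y\in K}[f(x,y)+\Psi(y)],\qquad d(x):=\inf_{x^*\in X^*}\ \sup_{u^*,v^*\in X^*}L(x,x^*,u^*,v^*).
$$

By (a), $p(x)\le\Psi(x)$, and equality holds exactly when $x$ solves $(GEP)$. The optimization form $(P)$ of $(GEP)$ and its dual $(DGEP)$ have the values

$$
\nu(P):=\sup_{x\in K}[p(x)-\Psi(x)],\qquad \nu(DGEP):=\sup_{x\in K}[d(x)-\Psi(x)].
$$

**Definition 4.1** (Closedness condition) Condition (CC) *holds at* $x\in K$ if $\operatorname{epi}f_x^*+\operatorname{epi}g^*+\operatorname{epi}\delta_K^*$ is weak\*-closed.

**Theorem 4.1** (Weak and strong duality for $(GEP)$)

(i) *We have $d\le p$ on $K$, and $\nu(DGEP)\le\nu(P)$.*

(ii) *If (CC) holds at $x\in K$ and $p(x)<+\infty$, then $d(x)=p(x)$, and the supremum in $d(x)$ is attained for every $x^*$. If both hypotheses hold at every $x\in K$, then $\nu(DGEP)=\nu(P)$.*

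*Proof* Apply Theorem 3.1 with $(F,G,H)=(f_x,g,h)$, so that $\nu(Q)=p(x)$ and $\nu(D)=d(x)$. Subtract $\Psi(x)$ and take the supremum over $x\in K$. □

*Remark 4.1* The hypothesis $p(x)<+\infty$ holds whenever $g(x)<+\infty$. It is not printed in [6, Theorem 4.1], but it is the domain hypothesis of [6, Proposition 3.1], from which that theorem is derived. If it fails at some $x$, then $p(x)-\Psi(x)=\infty-\infty$ and $\nu(P)=+\infty$, whereas [6] works with $\nu(P)\le0$. A similar implicit hypothesis in a Farkas lemma is discussed in [4]. Without it, strong duality is false.

*Example 4.1* Let $X=\mathbb R^2$, $K=\{0\}\times\mathbb R$, $f=0$, $g=\delta_{\{1\}\times\mathbb R}$ and $h(y)=y_2$. The set in (CC) is $\mathbb R\times\{0\}\times\mathbb R$, which is closed. At $x^*=(0,1)$ we have $L\equiv-\infty$, so $d\equiv-\infty$ and $\nu(DGEP)=-\infty$. However, $p\equiv+\infty$ and $\nu(P)=+\infty$.

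The optimality conditions also follow from Theorem 3.1. A point $\bar x\in K$ is a *local solution* if the inequality in $(GEP)$, with $x=\bar x$, holds for all $y\in K$ near $\bar x$.

**Theorem 4.2** (Optimality conditions) *Let $\bar x\in K$ with $\Psi(\bar x)$ finite.*

(i) *If for each $x^*\in X^*$ there are $u^*,v^*$ with $L(\bar x,x^*,u^*,v^*)\ge\Psi(\bar x)$, then $\bar x$ solves $(GEP)$. The converse is true when (CC) holds at $\bar x$.*

(ii) *If (CC) holds at $\bar x$ and $\bar x$ is a local solution, then for each $x^*\in\partial h(\bar x)$ there are $u^*,v^*$ with $L(\bar x,x^*,u^*,v^*)=\Psi(\bar x)$.*

*Proof* (i) This is Theorem 3.1 with $(F,G,H)=(f_{\bar x},g,h)$ and $\alpha=\Psi(\bar x)$.

(ii) Put $H(y):=h(\bar x)+\langle x^*,y-\bar x\rangle$. Then $H\le h$, $H(\bar x)=h(\bar x)$, and $H^*(x^*)=h^*(x^*)=\langle x^*,\bar x\rangle-h(\bar x)$. Hence $\bar x$ is a local minimizer of $f_{\bar x}+g-H$ on $K$, with value $\Psi(\bar x)$. By convexity it is a global minimizer. Theorem 3.1(ii) gives $u^*,v^*$ with $L(\bar x,x^*,u^*,v^*)\ge\Psi(\bar x)$. Testing the suprema that define $f_{\bar x}^*$, $g^*$ and $\delta_K^*$ at $\bar x$ gives the reverse inequality:

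$$
L(\bar x,x^*,u^*,v^*)\le h^*(x^*)-\langle x^*,\bar x\rangle+g(\bar x)=\Psi(\bar x).\qquad\square
$$

*Remark 4.2* In [6, Theorem 4.3], the necessary condition in (i) is stated with equality for every $x^*$. Only the inequality is valid. Take $X=K=\mathbb R$, $f=0$, $g(y)=y^2$ and $h(y)=y^2/2$. Then (CC) holds, $\bar x=0$ is a solution, and $\Psi(0)=0$. But $L(0,x^*,\cdot,\cdot)$ takes only the values $(x^*)^2/4$ and $-\infty$.

*Remark 4.3* A second dual in [6] has the value

$$
\nu(DLGEP):=\inf_{x^*}\ \sup_{u^*,v^*}\ \inf_{x\in K}L(x,x^*,u^*,v^*).
$$

Theorem 4.1(i) gives $\nu(DLGEP)\le\inf_Kd\le\inf_Kp$, which is the weak duality of [6, Theorem 4.7]. The equality $\nu(DLGEP)=\inf_Kp$ asserted in [6, Theorem 4.8] can fail, because the maximizers $u^*,v^*$ depend on $x$.

For example, take $X=\mathbb R$, $K=[0,1]$, $g=h=0$ and $f(x,y)=x(y-x)$. The set in (CC) is the closed set $(x,x^2)+\operatorname{epi}\delta_K^*$, and $\inf_Kp=-1$. Since $f_x^*(u^*)=+\infty$ unless $u^*=x$, we have $\inf_{x\in K}L(x,0,u^*,v^*)=-\infty$ for all $u^*,v^*$. Hence $\nu(DLGEP)=-\infty$.

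## 5 The dual gap function

For $\varepsilon\ge0$, a point $x\in K$ is an *$\varepsilon$-solution* of $(GEP)$ if $f(x,y)+\Psi(y)\ge\Psi(x)-\varepsilon$ for all $y\in K$. The following corollary corresponds to [6, Theorems 4.5 and 5.1].

**Corollary 5.1** *Suppose that $\Psi$ is finite on $K$ and that (CC) holds at every point of $K$. Then $\gamma:=\Psi-d$ is nonnegative on $K$ and vanishes exactly at the solutions of $(GEP)$. Moreover, $\nu(DGEP)=0$ if and only if $(GEP)$ has an $\varepsilon$-solution for every $\varepsilon>0$.*

*Proof* By Theorem 4.1, $\gamma=\Psi-p\ge0$ on $K$. So $x\in K$ is an $\varepsilon$-solution exactly when $\gamma(x)\le\varepsilon$. Both claims follow, since $\nu(DGEP)=-\inf_K\gamma$. □
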